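# A minimax theorem for zero-sum games with independent random payoffs and joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n\times m$ zero-sum game with independent random payoffs. Let $P^*(\alpha)$ and $D^*(\beta)$ be the values that the maximizing and the minimizing player can secure under joint chance constraints with confidence levels $\alpha$ and $\beta$. Weak duality gives $P^*(\alpha)\le D^*(\beta)$ when $\alpha+\beta>1$. We prove the opposite inequality whenever
$$\alpha^{1/(21m)}+\beta^{1/(21n)}\le 1.$$
The entries may have arbitrary and different distributions. This extends von Neumann's minimax theorem, and the condition is optimal for all $n$ and $m$ up to the constant 21. For independent normal payoffs the constant can be replaced by 1, and the resulting condition is best possible for square games. For general independent payoffs the constant 1 is insufficient. When $\alpha=1-\varepsilon$ and the size of the game is fixed, $\beta$ can be taken of order $(\varepsilon/\ln(1/\varepsilon))^n$, and the exponent $n$ is optimal.

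**Keywords:** Stochastic programming; Two-person zero-sum game; Joint probabilistic constraints; Minimax theorem; Random payoff

## 1. Introduction

Let $A=(a_{ij})_{n\times m}$ be the payoff matrix of a zero-sum game. Player I chooses a row $i$, Player II chooses a column $j$, and Player II pays $a_{ij}$ to Player I. We write $e_k$ for the all-ones vector and $\Delta_k$ for the probability simplex in $\mathbb R^k$. When $A$ is known, the players solve
$$(P1)\quad \max\{v: A^Tx\ge ve_m,\ x\in\Delta_n\},\qquad (P2)\quad \min\{v: Ay\le ve_n,\ y\in\Delta_m\}.$$
It is elementary that the first value is at most the second. The minimax theorem of von Neumann (1928) is the opposite inequality. We denote the common value by $\operatorname{val}(A)$.

When $A$ is random and the strategies are chosen before it is observed, each player may ask for a guarantee that holds with a prescribed probability. For $\alpha,\beta\in(0,1)$, this gives the problems studied by Cheng, Leung, and Lisser (2016).

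For Player I,
$$(P3)\qquad P^*(\alpha):=\max\{v:\ \Pr\{A^Tx\ge ve_m\}\ge\alpha,\ x\in\Delta_n\}.$$
For Player II,
$$(P4)\qquad D^*(\beta):=\min\{v:\ \Pr\{Ay\le ve_n\}\ge\beta,\ y\in\Delta_m\}.$$

The elementary inequality survives. If $\alpha+\beta>1$, the two players' guarantees hold together for some realization of $A$, and then $P^*(\alpha)\le x^TAy\le D^*(\beta)$.

This paper concerns the other inequality. If Player I cannot secure a payoff with probability $\alpha$, must Player II have a fixed strategy that holds him to that payoff with probability $\beta$? The usual separation argument is unavailable, since neither problem need be convex. For dependent payoffs the answer can be negative at all confidence levels. We show that for independent payoffs it is positive, at levels that do not depend on the distributions.

Section 2 discusses earlier work and summarizes the results. Section 3 proves the minimax theorem. Section 4 treats sampled games and high confidence levels, and Section 5 treats normal payoffs. Section 6 gives examples on sharpness, and Section 7 concludes.

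## 2. Literature review

Chance constraints were brought into matrix games by Charnes, Kirby, and Raike (1968). Related random-payoff models are due to Cassidy, Field, and Kirby (1972) and Blau (1974). Song (1992) handled joint constraints conservatively, by replacing each entry with a quantile. Cheng et al. (2016) proved weak duality between (P3) and (P4) for $\alpha,\beta>1/2$, and equality under additional assumptions. They also gave approximation methods for independent normal entries.

Duality for particular classes of chance-constrained linear programs was established by Komáromi (1992) and by Boţ, Lorenz, and Wanka (2010). Singh and Lisser (2018) studied Nash equilibria when each player evaluates a quantile of his own payoff. Singh and Lisser (2019) obtained saddle points when chance constraints restrict the strategy sets. These two game models differ from (P3) and (P4), where a guarantee must hold against all replies simultaneously.

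The random variable $\operatorname{val}(A)$, which describes play after the matrix is revealed, has its own literature; see Cover (1966) and Cosson and Massoulié (2026). The comparison of decisions taken before and after observation goes back to Madansky (1960).

To our knowledge, the only general route to $P^*(\alpha)\ge D^*(\beta)$ available so far is the quantile substitution. For independent entries, von Neumann's theorem applied to the matrix of quantiles gives the inequality at $\alpha=\theta^{nm}$ and $\beta=(1-\theta)^{nm}$, for any $\theta\in(0,1)$. Each player thus pays for every entry of the matrix. We show that he need only pay for each of his constraints. The table lists the resulting conditions for independent entries.

| Result | Condition | Status |
|---|---|---|
| Quantile substitution | $\alpha^{1/(nm)}+\beta^{1/(nm)}\le1$ | Sufficient |
| Theorem 3.0.1 | $\alpha^{1/(21m)}+\beta^{1/(21n)}\le1$ | Sufficient |
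| Theorem 4.2.1 | $\alpha=1-\varepsilon$, $\ \beta^{1/n}\le \dfrac{\varepsilon}{322\,mn\,(4+\ln(m/\varepsilon))}$ | Sufficient |
| Theorem 5.0.1 | $\alpha^{1/m}+\beta^{1/n}\le1$ | Sufficient for normal entries |
| Section 6.1 | $\alpha^{1/m}+\beta^{1/n}\le1$ | Necessary to cover all distributions |

The last line shows that exponentially small confidence levels cannot be avoided in a distribution-free theorem.

## 3. Stochastic minimax theorem

In Sections 3–5 the entries of $A$ are independent real random variables. Constant entries are allowed. Put
$$p(v)=\max_{x\in\Delta_n}\Pr\{A^Tx\ge ve_m\},\qquad q(v)=\max_{y\in\Delta_m}\Pr\{Ay\le ve_n\}.$$
By Fatou's lemma, these probabilities are upper semicontinuous jointly in the strategy and $v$. Hence the maxima and the optima in (P3) and (P4) are attained, $p$ and $q$ are upper semicontinuous, and
$$p(v)\ge\alpha\iff v\le P^*(\alpha),\qquad q(v)\ge\beta\iff v\ge D^*(\beta).$$
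Replacing $A$ with $-A^T$ exchanges the players.

**Theorem 3.0.1 (Minimax).** *Let the entries of $A$ be independent. If $\alpha^{1/(21m)}+\beta^{1/(21n)}\le1$, then $P^*(\alpha)\ge D^*(\beta)$. Equivalently,*
$$p(v)^{1/(21m)}+q(v)^{1/(21n)}\ge1\qquad\text{for every }v\in\mathbb R. \tag{1}$$

For deterministic $A$, the numbers $p(v)$ and $q(v)$ are 0 or 1, and (1) is von Neumann's theorem.

We first attach to each entry a certainty equivalent that both players can use. We then reduce the number of rows and columns that need attention. A fixed point argument combines the two steps.

### 3.1. A common certainty equivalent

Fix $L\ge1$. For a real random variable $a$ and $t\ge0$, define $c(t)$ by
$$\mathbb E\exp\big(\min\{c(t)-ta,\ L\}\big)=1. \tag{2}$$
The function $\mathbb E\exp(\min\{c-ta,L\})$ is jointly continuous in $(c,t)$. In $c$ it increases from $0$ to $e^L$, strictly so while it is below $e^L$. Thus $c(t)$ exists, is unique, and is continuous in $t$. Set
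$$Y(t)=\min\{c(t)-ta,\ L\},\qquad w(t)=\mathbb E\big[Y(t)e^{Y(t)}\big].$$
The function $w$ is continuous by bounded convergence. By (2), $w(t)=\mathbb E\,h(Y(t))\ge0$, where $h(u)=e^u(u-1+e^{-u})\ge0$. Also $c(0)=w(0)=0$.

Definition (2) is of the shortfall type used by Föllmer and Schied (2002). Without the cap $L$, it gives the exponential moment bounds of Nemirovski and Shapiro (2006). The cap removes all moment assumptions. It also lets Cramér's change of measure give a bound in the other direction.

**Lemma 3.1.1.** *Let $a_1,\dots,a_N$ be independent, with associated functions $c_r,w_r$, and let $t_r\ge0$. Put $Z=\sum_r t_ra_r$, $C=\sum_r c_r(t_r)$, $W=\sum_r w_r(t_r)$ and $\kappa=-\ln(1-e^{-L})$. Then*
$$-\ln\Pr\{Z\ge C-L\}\le\kappa\,(1+eW/L), \tag{3}$$
$$-\ln\Pr\Big\{Z\le C-\frac{W-3L}{2}\Big\}\le\frac{3W+3L}{2}+\ln2. \tag{4}$$

**Proof.** Write $Y_r=Y_r(t_r)$, $w_r=w_r(t_r)$ and $S=\sum_rY_r$. Then $S\le C-Z$, with equality on the event $G=\{Y_r<L\text{ for all }r\}$.

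Let $\varepsilon_r=\Pr\{Y_r=L\}$. By (2), $\varepsilon_r\le e^{-L}$. The function $u-1+e^{-u}$ is convex and vanishes at 0, so $L-1+e^{-L}\ge L/e$. Hence $w_r\ge\varepsilon_rh(L)\ge\varepsilon_rLe^{L-1}$. By convexity of $-\ln(1-u)$,
$$-\ln(1-\varepsilon_r)\le\kappa e^L\varepsilon_r\le\kappa e\,w_r/L.$$
Therefore $\Pr(G)\ge\exp(-\kappa eW/L)$.

Given $G$, the $Y_r$ are independent and $\mathbb E[e^{Y_r}\mid G]=(1-e^L\varepsilon_r)/(1-\varepsilon_r)\le1$. Markov's inequality gives $\Pr\{S\le L\mid G\}\ge1-e^{-L}=e^{-\kappa}$. This proves (3).

For (4), observe that $u-1+e^{-u}$ is at least $u^2/2$ for $u\le0$ and at least $u^2/(2+u)$ for $u\ge0$. The second bound is equivalent to $\tanh(u/2)\le u/2$. Consequently
$$u^2e^u\le(L+2)h(u)\le3L\,h(u)\qquad(u\le L).$$

Let $Q$ be the probability measure with density $e^S$. Under $Q$ the $Y_r$ remain independent, and
$$\mathbb E_QS=W,\qquad \operatorname{Var}_QS\le\sum_r\mathbb E[Y_r^2e^{Y_r}]\le3LW\le\tau^2,\qquad\text{where }\tau=\frac{W+3L}{2}.$$
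Let $F=\{S\ge W-\tau\}$. The one-sided Chebyshev inequality gives $Q(F)\ge1/2$. Moreover,
$$\mathbb E_Q[(S-W)\mathbf 1_F]\le\tfrac12\,\mathbb E_Q|S-W|\le\tau/2,$$
so $\mathbb E_Q[S\mid F]\le W+\tau$. By Jensen's inequality,
$$\Pr(F)=\mathbb E_Q[e^{-S}\mathbf 1_F]\ge\tfrac12e^{-W-\tau}.$$
On $F$ we have $Z\le C-S\le C-(W-3L)/2$. This proves (4). ∎

### 3.2. Selecting few constraints

The next lemma plays the role that basic solutions play in linear programming.

**Lemma 3.2.1.** *Let $f_1,\dots,f_M:\Delta_d\to[0,\infty]$ be lower semicontinuous, with $\sum_jf_j>Mb$ everywhere for some $b>0$. Let $k=\min\{d,M\}$. There are continuous functions $g_j$, with $0\le g_j\le f_j$, such that at every point:*

*(i) at most $\min\{M,2d\}$ of the $g_j$ are nonzero;*

*(ii) the $k$ largest of the $g_j$ have sum greater than $kb$.*

**Proof.** Each $f_j$ is an increasing limit of nonnegative Lipschitz functions. By compactness, there are Lipschitz functions $0\le\tilde f_j\le f_j$ with $\sum_j\tilde f_j>Mb$ everywhere. If $M\le2d$, take $g_j=\tilde f_j$.

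Suppose $M>2d$, so that $k=d$. Put $u_j=\tilde f_j-\eta_j$, where the constants $\eta_j>0$ are small enough that $\sum_ju_j>Mb$ everywhere.

If $u_{j_0},\dots,u_{j_d}$ agree at some point, for distinct indices $j_0,\dots,j_d$, then the vector $(\eta_{j_r}-\eta_{j_0})_{r=1}^d$ lies in the image of $\Delta_d$ under $(\tilde f_{j_r}-\tilde f_{j_0})_{r=1}^d$. This is a Lipschitz image of a $(d-1)$-dimensional set, so it has measure zero in $\mathbb R^d$. We may therefore choose $\eta$ so that no $d+1$ of the $u_j$ agree at any point.

Let $\tau_1$ and $\tau_2$ be the $d$-th and the $2d$-th largest of the $u_j$. These functions are continuous, and $\tau_1>\tau_2$ everywhere. With $u_+=\max\{u,0\}$, define
$$g_j=(u_j)_+\cdot\min\Big\{1,\ \frac{(u_j-\tau_2)_+}{\tau_1-\tau_2}\Big\}.$$
Fewer than $2d$ of the $g_j$ are nonzero. For the $d$ largest $u_j$ we have $g_j\ge u_j$, and the average of these $u_j$ exceeds $b$. ∎

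### 3.3. Proof of Theorem 3.0.1

Since $D^*$ is nondecreasing, we may assume $\alpha=(1-\delta)^{21m}$ and $\beta=\delta^{21n}$. Exchanging the players if necessary, we may assume $\delta\le1/2$. Let $L=\log_2(1/\delta)\ge1$ and $k=\min\{n,m\}$.

Suppose that $P^*(\alpha)<D^*(\beta)$. After subtracting one constant from all entries, there is $\gamma>0$ with $p(-\gamma)<\alpha$ and $q(\gamma)<\beta$. Define the lower semicontinuous functions
$$f_j(x)=-\ln\Pr\{(A^Tx)_j\ge-\gamma\},\qquad f_i'(y)=-\ln\Pr\{(Ay)_i\le\gamma\}.$$
The columns of $A$ are independent, and so are its rows. Hence, for all $x$ and $y$,
$$\sum_jf_j(x)>-\ln\alpha\ge21\delta m,\qquad \sum_if_i'(y)>-\ln\beta=(21\ln2)Ln.$$
Lemma 3.2.1, with $b=21\delta$ and $b=(21\ln2)L$ respectively, provides functions $g_j(x)$ and $g'_i(y)$.

*Step 1: the map.* Let $\bar s=2kL/\gamma$. For $(x,y,s)\in\Delta_n\times\Delta_m\times[0,\bar s]$, apply (2) to $a_{ij}$ with $t=sx_iy_j$. This gives continuous functions $c_{ij}$ and $w_{ij}$ of $(x,y,s)$. Denote their column sums by $C_{\cdot j},W_{\cdot j}$, their row sums by $C_{i\cdot},W_{i\cdot}$, and their totals by $C,W$. Put
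$$\rho_j=\kappa\Big(1+\frac{eW_{\cdot j}}L\Big),\qquad \rho'_i=\frac{3W_{i\cdot}+3L}2+\ln2,$$
$$\eta_j=(g_j(x)-\rho_j)_+,\qquad \xi_i=(g'_i(y)-\rho'_i)_+.$$
Using an adjustment rule like that of Nash (1951), consider the continuous map
$$(x,y,s)\mapsto\Big(\frac{x+\xi}{1+e_n^T\xi},\ \frac{y+\eta}{1+e_m^T\eta},\ \min\{\bar s,(s+8kL-W)_+\}\Big).$$
By Brouwer's theorem it has a fixed point $(x,y,s)$. We have $s>0$, because $W=0$ when $s=0$. Therefore
$$W\le8kL,\qquad\text{and either }W=8kL\text{ or }s=\bar s. \tag{5}$$

*Step 2: the supports.* By convexity,
$$\kappa\le-e^{1-L}\ln(1-e^{-1})\le0.46\cdot2^{1-L}=0.92\,\delta.$$
By (5), any $k$ of the $\rho_j$ have sum at most $\kappa(1+8e)k\le21\delta k$. Any $k$ of the $\rho'_i$ have sum at most $(13.5L+\ln2)k\le(21\ln2)Lk$. Property (ii) of Lemma 3.2.1 now shows that $\eta\ne0$ and $\xi\ne0$.

The fixed point equations then give $x=\xi/e_n^T\xi$ and $y=\eta/e_m^T\eta$. Let $n'$ and $m'$ be the sizes of the supports of $x$ and $y$. By property (i), one of them is at most $k$ and the other is at most $2k$. Hence
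$$3n'+2m'\le8k. \tag{6}$$

*Step 3: the contradiction.* If $y_j>0$, then $f_j(x)\ge g_j(x)>\rho_j$. By (3),
$$\Pr\{(A^Tx)_j\ge-\gamma\}<e^{-\rho_j}\le\Pr\{sy_j(A^Tx)_j\ge C_{\cdot j}-L\}.$$
This forces
$$C_{\cdot j}-L<-\gamma sy_j. \tag{7}$$
If $x_i>0$, then $f_i'(y)>\rho_i'$, and (4) gives in the same way
$$C_{i\cdot}-\frac{W_{i\cdot}-3L}{2}>\gamma sx_i. \tag{8}$$

Both $c_{ij}$ and $w_{ij}$ vanish when $x_iy_j=0$. Summing (7) and (8) over the respective supports therefore yields
$$\gamma s+\frac W2-\frac{3n'L}2<C<m'L-\gamma s.$$
By (6), $2\gamma s+W/2<4kL$. This contradicts both alternatives in (5), and proves $P^*(\alpha)\ge D^*(\beta)$.

If (1) failed, we could choose $\alpha>p(v)$ and $\beta>q(v)$ satisfying the hypothesis. This would give $P^*(\alpha)<v<D^*(\beta)$. Conversely, (1) excludes any such $v$. ∎

### 3.4. Chance-constrained linear programs

The theorem gives a counterpart of linear programming duality in which all the data may be random.

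**Corollary 3.4.1.** *Let all entries of $A$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$ be independent, with all entries of $c$ positive almost surely. Suppose $\alpha^{1/(21(m+1))}+\beta^{1/(21(n+1))}\le1$. For every $v\in\mathbb R$, at least one of the following holds:*

*(a) some $x\ge0$ satisfies $\Pr\{A^Tx\ge b,\ c^Tx\le v\}\ge\alpha$;*

*(b) some $y\ge0$ satisfies $\Pr\{Ay\le c,\ b^Ty\ge v\}\ge\beta$.*

**Proof.** Apply Theorem 3.0.1 to the matrix $\begin{pmatrix}A&-c\\-b^T&v\end{pmatrix}$.

If $P^*(\alpha)\ge0$, some strategy $(x,\tau)$ satisfies $A^Tx\ge\tau b$ and $c^Tx\le\tau v$ with probability at least $\alpha$. Positivity of $c$ forces $\tau>0$, and $x/\tau$ satisfies (a).

Otherwise $D^*(\beta)=-\gamma<0$. Some strategy $(y,\sigma)$ then satisfies $Ay\le\sigma c$ and $b^Ty\ge\sigma v+\gamma$ with probability at least $\beta$. If $\sigma>0$, then $y/\sigma$ satisfies (b). If $\sigma=0$, a large multiple of $y$ does. ∎

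## 4. Sampled games and high confidence levels

### 4.1. Solving one sampled game

Observing the matrix can only help Player I, so $p(v)\le\Pr\{\operatorname{val}(A)\ge v\}$. We now prove a converse. Write $\pi(x,v)=\Pr\{A^Tx\ge ve_m\}$.

**Theorem 4.1.1.** *Let the entries of $A$ be independent. Let $0<\lambda<1$ and $K_\lambda=1+(1-\lambda)^{-1/2}$. Then, for every $v$,*
$$\Pr\{\operatorname{val}(A)\ge v\}\le K_\lambda^{\,n+m}\,p(v)^\lambda. \tag{9}$$
*If the entries also have densities, then the value $\hat v$ and Player I's optimal strategy $\hat x$ in one realization of $A$ satisfy*
$$\mathbb E\,\pi(\hat x,\hat v)^{-\lambda}\le K_\lambda^{\,n+m}. \tag{10}$$

The proof counts optimal bases, as in Clarkson (1993) and Campi and Garatti (2008). We apply the count to the linear program with its inequalities reversed.

**Proof.** Assume first that the entries have densities. Call a $k\times k$ matrix $B$ *basic* if both of the following hold:

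- the system $B^Tx=de_k$, $e_k^Tx=1$ has a unique solution $(x_B,d_B)$;
- some strictly positive $y\in\Delta_k$ satisfies $By=d_Be_k$.

Almost surely, every square submatrix of $A$ has the first property. Also, almost surely, no strategy with support of size $k$ yields equal payoffs against $k+1$ pure replies. Indeed, each failure requires a nonzero polynomial in the entries to vanish.

By complementary slackness, the supports $I,J$ of any optimal pair thus have equal size, and $A_{IJ}$ is basic. In particular, the supports determine the pair. The convex set of optimal pairs is therefore finite, hence a single point.

Fix $I,J$ of size $k$ and put $B=A_{IJ}$. When $B$ is basic, let $F_j$ be the conditional probability, given $B$, that a fresh copy $a$ of column $j$, restricted to $I$, satisfies $a^Tx_B\ge d_B$.

For each $j\in J$, draw $N_j\ge1$ independent copies of the restricted column $j$. Consider the linear program
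$$\min\{d:\ x\in\mathbb R^k,\ e_k^Tx=1,\ a^Tx\le d\text{ for every copy }a\}. \tag{11}$$
Call a selection of one copy for each $j$ *good* if the selected matrix $B'$ is basic and every other copy satisfies $a^Tx_{B'}<d_{B'}$.

For a good selection, every feasible $(x,d)$ has $d\ge x^TB'y=d_{B'}$, with equality only at $(x_{B'},d_{B'})$. This point is therefore the unique optimum of (11), and the selected copies are exactly its active inequalities. Hence at most one selection is good. By symmetry,
$$\mathbb E\Big[\mathbf 1_{\{B\text{ basic}\}}\prod_{j\in J}(1-F_j)^{N_j-1}\Big]\le\prod_{j\in J}\frac1{N_j}=\prod_{j\in J}\int_0^1(1-u)^{N_j-1}du.$$
The expansion of $u^{-\lambda}$ in powers of $1-u$ has nonnegative coefficients. Summing over all $(N_j)$ with these coefficients gives
$$\mathbb E\Big[\mathbf 1_{\{B\text{ basic}\}}\prod_{j\in J}F_j^{-\lambda}\Big]\le(1-\lambda)^{-k}.$$

If $I,J$ are the optimal supports, then $\pi(\hat x,\hat v)=\prod_{j=1}^mF_j$, and each column $j\notin J$ satisfies its constraint at $(x_B,d_B)$. Given $B$, these columns do so independently with probabilities $F_j$. Each therefore contributes a factor $F_j^{1-\lambda}\le1$ to the expectation. Summing over $I$ and $J$,
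$$\mathbb E\,\pi(\hat x,\hat v)^{-\lambda}\le\sum_k\binom nk\binom mk(1-\lambda)^{-k}\le K_\lambda^{\,n+m}.$$
This is (10). On $\{\hat v\ge v\}$ we have $\pi(\hat x,\hat v)\le p(v)$, so (9) follows from Markov's inequality.

For general distributions, add to each entry an independent variable uniform on $[0,\eta]$. The value does not decrease, and the new $p(v)$ is at most the old $p(v-\eta)$. Let $\eta\downarrow0$ and use the upper semicontinuity of $p$. ∎

For entries with densities, this gives a constructive minimax statement. Draw one matrix and solve (P1) and (P2). Apply (10) to both players with $\lambda=3/4$, noting that $K_{3/4}=3$ and $3\cdot7^{-3/4}<0.7$. With probability at least $1-2(0.7)^{n+m}$, the two strategies are feasible for (P3) and (P4) at $\alpha=\beta=7^{-(n+m)}$, with the same objective value.

### 4.2. The optimal exponent at high confidence

When $\alpha=1-\varepsilon$, Theorem 3.0.1 gives $\beta$ of order $\varepsilon^{21n}$ for a game of fixed size. The next result removes the 21 from this exponent.

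**Theorem 4.2.1.** *Let the entries of $A$ be independent, $0<\varepsilon<1$, and $\ell=4+\ln(m/\varepsilon)$. Then*
$$P^*(1-\varepsilon)\ge D^*(\beta)\qquad\text{for}\qquad\beta=\Big(\frac{\varepsilon}{322\,mn\ell}\Big)^n.$$

**Proof.** Fix $v>P^*(1-\varepsilon)$. It suffices to prove $q(v)\ge\beta$. Call $x\in\Delta_n$ feasible for a matrix with $n$ rows if it yields at least $v$ against every column.

*Step 1.* Let $N=\lfloor2n/\varepsilon\rfloor$. We claim that $N$ independent copies of $A$ have a common feasible strategy with probability at most $1/2$. We use the leave-one-out argument of Calafiore and Campi (2005).

Among $N+1$ copies, call one *essential* if the others have a common feasible strategy and the one of least Euclidean norm is infeasible for it. Apply Helly's theorem in dimension $n-1$.

- If the $N+1$ copies have no common feasible strategy, some $n$ of them have none.
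- If they have one, let $x^\circ$ be the one of least norm. Applying Helly's theorem together with the ball $\{\|x\|<\|x^\circ\|\}$ shows that at most $n-1$ copies already have $x^\circ$ as their least-norm feasible strategy.

In either case no copy outside this subfamily is essential. Each fixed strategy is infeasible for a fresh copy with probability greater than $\varepsilon$. By exchangeability,
$$\varepsilon\Pr\{\text{the first $N$ copies have a common feasible strategy}\}\le\frac n{N+1}\le\frac\varepsilon2.$$

*Step 2.* When there is no common feasible strategy, Helly's theorem shows that some $n$ of the $Nm$ sampled columns already admit none. There are $\binom{Nm}{n}\le(2em/\varepsilon)^n$ choices of columns. Hence one fixed choice forms an $n\times n$ matrix $B$, with independent entries, such that
$$\Pr\{\operatorname{val}(B)<v\}\ge\Big(\frac{\varepsilon}{4em}\Big)^n.$$
Let $q_B$ be the function $q$ for $B$. Inequality (9), applied to $-B^T$ with $\lambda=1-1/\ell$, bounds the left side by $(4\ell)^nq_B(v)^{1-1/\ell}$.

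Put $z=\varepsilon/(16em\ell)$. Since $\ln(1/z)\le\ell+\ln\ell\le2(\ell-1)$,
$$q_B(v)^{1/n}\ge z^{\ell/(\ell-1)}\ge e^{-2}z\ge\frac{\varepsilon}{322\,m\ell}.$$

*Step 3.* Let $y'$ attain $q_B(v)$. Several columns of $B$ may be copies of the same column of $A$. Let $y_j$ be the total weight that $y'$ puts on copies of column $j$.

The strategies in $B$ with these totals form a polytope of dimension at most $n-1$. By Carathéodory's theorem, $y'$ is a convex combination of at most $n$ of its vertices $y^{(r)}$. Each vertex puts all the weight $y_j$ on one copy of column $j$, so $(By^{(r)})_i$ has the same distribution as $(Ay)_i$.

If $(By')_i\le v$, then $(By^{(r)})_i\le v$ for some $r$. Thus
$$\Pr\{(Ay)_i\le v\}\ge\tfrac1n\Pr\{(By')_i\le v\}.$$
Multiplying over the rows gives $q(v)\ge n^{-n}q_B(v)\ge\beta$. ∎

By Section 6.1, any distribution-free choice of $\beta$ satisfies $\beta\le(1-(1-\varepsilon)^{1/m})^n\le\varepsilon^n$. For fixed $n$ and $m$, the exponent $n$ of $\varepsilon$ is therefore optimal.

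## 5. Independent normally distributed payoffs

Let $a_{ij}\sim N(\mu_{ij},\sigma_{ij}^2)$ be independent, with $\sigma_{ij}\ge0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.0.1.** *For independent normal entries, possibly with zero variances, $P^*(\alpha)\ge D^*(\beta)$ whenever $\alpha^{1/m}+\beta^{1/n}\le1$. Conversely, if $n=m$ and this condition fails, some such game has $P^*(\alpha)<D^*(\beta)$.*

**Proof.** *Sufficiency.* We may assume $\alpha=\theta^m$, $\beta=(1-\theta)^n$ and $\theta\ge1/2$. Let $z=\Phi^{-1}(\theta)\ge0$. Consider the second-order cone program
$$v=\max_{x\in\Delta_n}\min_j\Big\{\sum_i\mu_{ij}x_i-z\Big(\sum_i\sigma_{ij}^2x_i^2\Big)^{1/2}\Big\}.$$
An optimal $x^*$ obtains at least $v$ against each column with probability at least $\theta$. Hence $P^*(\alpha)\ge v$.

Let $E_j=\{(\mu_{ij}-z\sigma_{ij}u_i)_{i=1}^n:\|u\|_2\le1\}$, and let $E$ be the convex hull of these ellipsoids. The minimax theorem for compact convex sets gives
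$$v=\max_{x\in\Delta_n}\min_{b\in E}x^Tb=\min_{b\in E}\max_ib_i.$$
A minimizer $b^*$ satisfies $b^*\le ve_n$ and lies in the supporting hyperplane $\{b:x^{*T}b=v\}$ of $E$. By Carathéodory's theorem in that hyperplane, $b^*$ is a convex combination of at most $n$ points of $\bigcup_jE_j$.

Merge the points that belong to the same ellipsoid, and put $u_{ij}=0$ for unused columns. We obtain $y\in\Delta_m$ and numbers $u_{ij}$ with
$$\sum_jy_j(\mu_{ij}-z\sigma_{ij}u_{ij})\le v\quad\text{for all }i,\qquad\sum_{i,j}u_{ij}^2\le n.$$
Put $r_i^2=\sum_ju_{ij}^2$. By the Cauchy–Schwarz inequality, the mean of $(Ay)_i$ exceeds $v$ by at most $zr_i$ standard deviations. Thus $\Pr\{(Ay)_i\le v\}\ge\Phi(-zr_i)$.

The formula of Craig (1991),
$$\Phi(-\sqrt t)=\frac1\pi\int_0^{\pi/2}\exp\Big(-\frac t{2\sin^2\omega}\Big)d\omega\qquad(t\ge0),$$
and Hölder's inequality show that $\ln\Phi(-\sqrt t)$ is convex in $t$. It is also decreasing. Since $\sum_ir_i^2\le n$, Jensen's inequality gives
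$$q(v)\ge\prod_i\Phi(-zr_i)\ge\Phi(-z)^n=\beta.$$
Therefore $D^*(\beta)\le v\le P^*(\alpha)$.

*Necessity.* Let $n=m$ and $\alpha^{1/n}+\beta^{1/n}>1$. Choose $z\in\mathbb R$ with $\Phi(z)^n<\alpha$ and $\Phi(-z)^n<\beta$. For $K>0$, take
$$a_{ii}\sim N(z+K(n-1),\,1),\qquad a_{ij}=-K\quad(i\ne j).$$
Put $t_j(x)=K(1/x_j-n)$, with $t_j(x)=+\infty$ if $x_j=0$. Then
$$\Pr\{A^Tx\ge0\}=\prod_j\Phi(z-t_j(x)),\qquad\Pr\{Ay\le0\}=\prod_i\Phi(t_i(y)-z),$$
and
$$\sum_jt_j(x)=K\sum_j\frac{(1-nx_j)^2}{x_j}\ge0. \tag{12}$$
Since $\Phi$ is increasing and log-concave, $p(0)\le\Phi(z)^n<\alpha$.

Suppose that $\Pr\{Ay\le0\}\ge\beta$. Then every $t_i(y)$ is at least $z+\Phi^{-1}(\beta)$, so $y_i\le1/n+O(1/K)$. As the $y_i$ sum to one, $y_i=1/n+O(1/K)$. By (12), $\sum_it_i(y)=O(1/K)$. Log-concavity now gives $\beta\le\Phi(-z+O(1/K))^n$, which is false for large $K$. Thus $q(0)<\beta$, and $P^*(\alpha)<0<D^*(\beta)$. ∎

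## 6. Examples

### 6.1. The dependence on the size of the game is necessary

Let $n,m$ be arbitrary and suppose $\alpha^{1/m}+\beta^{1/n}>1$. Choose $\theta\in(0,1)$ with $\theta^m<\alpha$ and $(1-\theta)^n<\beta$. Let $a_{ij}=\zeta_{ij}e^{MU_{ij}}$, where all the variables are independent, $U_{ij}$ is uniform on $[0,1]$, and $\zeta_{ij}$ is $1$ with probability $\theta$ and $-1$ otherwise.

Fix $x$ and $j$. Two given nonzero terms of $\sum_ix_ia_{ij}$ have absolute values within a factor $n$ of each other with probability at most $2(\ln n)/M$. If no two do, the sum has the sign of the term of largest absolute value. That sign is positive with probability $\theta$. The same argument applies to rows, so
$$p(0)\le\Big(\theta+\frac{n^2\ln n}M\Big)^m,\qquad q(0)\le\Big(1-\theta+\frac{m^2\ln m}M\Big)^n.$$
For large $M$ we get $P^*(\alpha)<0<D^*(\beta)$. Hence the constant 21 cannot be replaced by a number below 1 for any size of game, even with bounded, identically distributed entries.

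### 6.2. The normal condition does not cover all distributions

Let $P_2(u)=(3u^2-1)/2$ and $P_3(u)=(5u^3-3u)/2$ be Legendre polynomials. For small $\varepsilon>0$, let $U,V,W,Z$ be independent, with respective densities on $[-1,1]$
$$\tfrac12(1+\varepsilon P_3),\quad\tfrac12(1-\varepsilon P_3),\quad\tfrac12(1-\varepsilon P_2),\quad\tfrac12(1+\varepsilon P_2).$$
Take
$$A=\begin{pmatrix}e^U&-e^{-Z}\\-e^{-W}&e^V\end{pmatrix}.$$
Put $H_1(r)=\Pr\{U+W\ge r\}$ and $H_2(r)=\Pr\{V+Z\ge r\}$. Pure strategies never secure 0. For a mixed strategy, let $r$ be the logarithm of the ratio of its two weights. Since $-U$ is distributed as $V$, and $W$ and $Z$ are symmetric,
$$p(0)=q(0)=\max_{|r|\le2}H_1(-r)H_2(r).$$

For $\varepsilon=0$ and $|r|\le2$, both $H_k$ equal $\frac12-\psi(r)$, where $\psi(r)=r/2-r|r|/8$ is odd and $|\psi(r)|\ge|r|/4$. For $\varepsilon>0$, orthogonality of the Legendre polynomials gives $H_k'(0)=-1/2$ and
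$$H_k(0)=\frac12-\frac{\varepsilon^2}4\int_{-1}^1P_3(u)\frac{u^3-u}2\,du=\frac12-\frac{\varepsilon^2}{70}.$$
The perturbation of $H_k'$ is Lipschitz with constant $O(\varepsilon)$, being a combination, with coefficients $O(\varepsilon)$, of convolutions of fixed functions of bounded variation. Hence $H_k(r)=\frac12-\varepsilon^2/70-\psi(r)+O(\varepsilon r^2)$, and
$$H_1(-r)H_2(r)=\Big(\frac12-\frac{\varepsilon^2}{70}\Big)^2-\psi(r)^2+O(\varepsilon r^2).$$
For small $\varepsilon$ the maximum is at $r=0$ and is less than $1/4$. Thus $P^*(1/4)<0<D^*(1/4)$, although $(1/4)^{1/2}+(1/4)^{1/2}=1$.

### 6.3. Independence cannot be dropped

Let $U$ be uniform on $(0,1)$, $z=(1-U,-U)^T$ and $A=zz^T$. For each fixed $x\in\Delta_2$, the vector $A^Tx=Ax=(x_1-U)z$ almost surely has one positive and one negative component. Hence $p(0)=q(0)=0$, and $P^*(\alpha)<D^*(\beta)$ for all $\alpha,\beta\in(0,1)$.

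## 7. Conclusions

For independent payoffs, both halves of von Neumann's theorem have chance-constrained versions. Weak duality holds when $\alpha+\beta>1$. The minimax inequality holds when $\alpha^{1/(Cm)}+\beta^{1/(Cn)}\le1$, where the smallest universal constant satisfies $1<C\le21$. Within the class of independent normal payoffs, the smallest constant is exactly 1.

We have not determined the best constant for general distributions, nor whether the factor $n$ in the denominator of Theorem 4.2.1 can be removed. The proof of Theorem 3.0.1 uses Brouwer's theorem, and we leave open whether its strategies can be computed efficiently over the whole range of confidence levels.
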